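\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[table]{xcolor}
\usepackage[colorlinks=true, linkcolor=red, citecolor=gray]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\vspace{-2em}Coresets for Classification -- The Price of Label Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for classification coresets whose points and weights are chosen without the labels. Mai, Musco and Rao obtain relative error $\epsilon$ on data of complexity $\mu$ by sampling enough points to preserve $\ell_1$ norms to accuracy $\epsilon/\mu$. For the logistic loss, such a set serves \emph{every} labeling of complexity at most $\mu$, provided that its points may be relabeled. We show that this reduction is optimal at high accuracy: in each fixed dimension $d\ge3$, the best possible size is $\tilde\Theta((\mu/\epsilon)^{2-6/(d+2)})$ once $\epsilon\le\mu^{-(d-2)/4}$. At constant accuracy we prove a lower bound of $\mu^{d/(d+2)-o(1)}$, polynomially more than is needed when the labels are known. For two features and an intercept we match this bound, so the optimal size is $\mu^{3/5\pm o(1)}$. The exponent comes from the minimal distance problem for points and lines. Finally, we show that in any dimension $\tilde O(d\mu/\epsilon^2)$ Lewis weight samples serve all labelings at once. The lower bounds hold for every hinge-like loss.
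\end{abstract}

\section{Introduction}

A coreset replaces a large training set by a small weighted subset on which every model has nearly the same loss. Often the subset must be chosen before the labels exist, or is meant to be reused for many tasks on the same features. We ask how large it then has to be.

Let $X\in\R^{n\times d}$ have rows $x_1,\ldots,x_n$. We assume that its last column is all ones, so that the model has $d-1$ features and an intercept. For labels $y\in\{-1,1\}^n$, the loss of $\beta\in\R^d$ is
\[
L_y(\beta)=\sum_{i=1}^n f(y_i\ip{x_i}{\beta}).
\]
With the sign convention of \cite{MMR21}, the main examples are the logistic loss $f(z)=\ln(1+e^z)$, the hinge loss $f(z)=\max(0,1+z)$ and the ReLU $f(z)=\max(0,z)$. Small coresets with relative error exist only under an assumption on the data. The standard one bounds the following quantity.

\begin{definition}[Complexity Measure \cite{MSSW18}]
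$\mu_y(X)$ is the least $\mu\ge1$ such that $\sum_i(y_i\ip{x_i}{\beta})_+\le\mu\sum_i(-y_i\ip{x_i}{\beta})_+$ for all $\beta$, where $z_+=\max(0,z)$.
\end{definition}

Mai, Musco and Rao \cite{MMR21} showed that if $\mu_y(X)\le\mu$, then $\tilde O(d\mu^2/\epsilon^2)$ rows sampled by $\ell_1$ Lewis weights approximate $L_y$ everywhere to within $1\pm\epsilon$. They emphasize that the sampler never looks at $y$. Munteanu and Omlor \cite{MO24} reduced the size to $\tilde O(d\mu/\epsilon^2)$ for the logistic loss. Both theorems concern one labeling, fixed before the sample is drawn.

If the selected points must keep their own labels, two simple obstacles appear, even when all rows are identical. A sampler needs $\Omega(\mu)$ draws to find a hidden minority class. And no small set works for all labelings, since a labeling can be constant on that set. Both obstacles disappear if the selected points may receive new, possibly fractional, labels. We therefore allow this, which only strengthens our lower bounds.

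\begin{definition}[Label-Independent Coreset]\label{def:li}
A set $S\subseteq[n]$ with weights $w_i>0$ is a \emph{$(\mu,\epsilon)$-label-independent coreset} of $X$ if for every $y$ with $\mu_y(X)\le\mu$ there is $q\in[0,1]^S$ such that, for all $\beta\in\R^d$,
\[
\Big|\sum_{i\in S}w_i\big(q_if(\ip{x_i}{\beta})+(1-q_i)f(-\ip{x_i}{\beta})\big)-L_y(\beta)\Big|\le\epsilon\cdot L_y(\beta).
\]
We write $m_f(d,\mu,\epsilon)$ for the least $m$ such that every $X$ with $d$ columns has one with $|S|\le m$.
\end{definition}

The factor $\mu^2$ in \cite{MMR21} comes from running $\ell_1$ row sampling at accuracy $\epsilon/\mu$. For the logistic loss and the ReLU, any weighted subset that preserves $\norm{X\beta}_1$ to this accuracy satisfies Definition \ref{def:li} (Lemma \ref{lem:suff}). The best $\ell_1$ embeddings thus give $m_f=O(d\mu^2/\epsilon^2)$ in general \cite{RR26}, and $m_f=\tilde O((\mu/\epsilon)^{2-6/(d+2)})$ for fixed $d$ \cite{Mat96,LLW23}. We know of no better bound from earlier work. Our question is how far this reduction can be improved.

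\subsection{Our Results}

The answer depends on the accuracy. All lower bounds below hold for every loss treated in \cite{MMR21}. The upper bounds hold for the logistic loss and the ReLU. Table \ref{tab:comp} compares them with prior work.

\emph{At high accuracy the reduction is optimal.} For fixed $d\ge3$ and small $\epsilon\le\mu^{-(d-2)/4}$, Corollary \ref{cor:high} gives
\[
m_f(d,\mu,\epsilon)=\tilde\Theta\big((\mu/\epsilon)^{2-6/(d+2)}\big).
\]
The exponent of $\mu$ exceeds $1$ for $d\ge5$ and tends to $2$ as $d$ grows. So a bound with the optimal dependence on $\epsilon$ must pay almost the full factor $\mu^2$.

\emph{At constant accuracy the reduction can be beaten, but the labels still matter.} Theorem \ref{thm:const} gives $m_f\ge\mu^{d/(d+2)-o(1)}$. This holds even if the selection is randomized, has to succeed for just one labeling, and may be reweighted arbitrarily once all labels are known. By contrast, $\tilde O(\mu^{(d-2)/d})$ points suffice if the labels are known in advance. For two features and an intercept we prove a matching upper bound (Corollary \ref{cor:plane}):
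\[
m_f(3,\mu,\epsilon)=\mu^{3/5\pm o(1)}.
\]
Here the reduction gives $\tilde O(\mu^{4/5})$, and known labels give $\tilde O(\mu^{1/3})$.

\emph{In any dimension, one factor of $\mu$ can be removed at the rate $\epsilon^{-2}$.} Appendix \ref{app:lewis} shows that a single Lewis weight sample of size $\tilde O(d\mu/\epsilon^2)$ serves all labelings simultaneously.

We do not determine the exponent at constant accuracy for $d\ge4$, where we place it between $\frac{d}{d+2}$ and $\frac{2d-3}{2d-1}$. Nor do we have tight bounds for intermediate $\epsilon$. Our upper bounds concern size only, and we make no claim about the time needed to compute the new labels.

\begin{table}[h]
\small
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\textbf{Size} & \textbf{Labelings} & \textbf{Regime} & \textbf{Ref.}\\ \hline
\rowcolor{lightgray}$\tilde\Theta((\mu/\epsilon)^{2-6/(d+2)})$ & all & fixed $d$, $\epsilon\le\mu^{-(d-2)/4}$ & Cor. \ref{cor:high}\\
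\rowcolor{lightgray}$\ge(\mu/\epsilon)^{d/(d+2)-o(1)}$ & one, unknown & fixed $d$ & Thm. \ref{thm:const}\\
\rowcolor{lightgray}$\mu^{3/5\pm o(1)}$ & all & $d=3$, fixed $\epsilon$ & Cor. \ref{cor:plane}\\
\rowcolor{lightgray}$\tilde O(d\mu/\epsilon^2)$ & all & any & Thm. \ref{thm:lewis}\\ \hline
$\tilde O(d\mu^2/\epsilon^2)$ & one (all, by Lem. \ref{lem:suff}) & any & \cite{MMR21}\\
$\tilde O(d\mu/\epsilon^2)$ & one & any & \cite{MO24}\\
$\tilde\Omega(d\mu)$ and $\tilde\Omega(d/\epsilon^2)$ bits & one & $d$ grows with $\mu$, $1/\epsilon$ & \cite{DDK24}
\end{tabular}
\end{center}
\vspace{-1em}
\caption{Bounds for the logistic loss. $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ suppress logarithmic factors. ``All'' refers to Definition \ref{def:li}, which permits relabeling. The samplers of \cite{MMR21,MO24} keep the true labels.}\label{tab:comp}
\end{table}

\noindent\textbf{Theoretical Approach.} The ReLU loss equals $\frac12\norm{X\beta}_1+\frac12\ip{X^Ty}{\beta}$. Relabeling a coreset changes only the linear term, so it cannot change second differences in $\beta$. A second difference of $\norm{X\beta}_1$ is a weighted count of the points in the double wedge between two hyperplanes. If the labels nearly agree with a hyperplane inside that wedge, the loss there is small, and the count must be very accurate. Conversely, by Farkas' lemma, accuracy on a slightly larger family of such counts guarantees that good labels exist. Section \ref{sec:warm} proves both statements.

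At high accuracy, a Fourier argument shows that every small subset of a grid miscounts some thin slab. At constant accuracy, the hard instances are sets in which every point has a thin slab to itself, and number fields supply large sets of this kind. For the matching upper bound we show that points isolated by wedges control the total sensitivity, and that in the plane wedges can be replaced by slabs.

\subsection{Related Work}

Lower bounds in terms of $\mu$ were given by Woodruff and Yasuda \cite{WY23} for mergeable coresets, and by Dexter, Drineas and Khanna \cite{DDK24} for data structures. Their instances have growing dimension and are hard even when the labels are known. They therefore do not measure the cost of label independence.

\smallskip
\noindent\textbf{Geometric Ingredients.} The exponent $2-6/(d+2)$ is that of approximating zonoids by zonotopes \cite{BLM89,Mat96,LLW23}. Those lower bounds do not transfer directly with $\epsilon/\mu$ in place of $\epsilon$, because a label-independent coreset need not preserve $\norm{X\beta}_1$ to that accuracy. Finite differences and $L^2$ averaging, which we use instead, are classical in discrepancy theory \cite{CMS95}. At constant accuracy we rely on the solution of the minimal distance problem, which arose from Heilbronn's triangle problem. The upper bound is due to Cohen, Pohoata and Zakharov \cite{CPZ25}, and the matching construction to Pohoata \cite{Poh26}. Lemma \ref{lem:field} is his construction, with a square replaced by a sum of squares.

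\smallskip
\noindent\textbf{Other Related Work.} It is well known that the logistic loss depends on the labels only through $X^Ty$ \cite{PNNC16}. Fitting new labels to a fixed small set of inputs is used in practice as label distillation \cite{BYH20}. Selection with and without labels has been compared for least squares \cite{BDM13,Bor26}. Our upper bounds use sensitivity sampling \cite{LS10}, an entropy estimate from \cite{BLM89}, Maurey's empirical method as in \cite{RV08}, and offset symmetrization \cite{LRS15}.

\section{Preliminaries}

\noindent\textbf{Notation.} Throughout, $\mu\ge1$, $0<\epsilon\le1/2$ and $D=d-1$. For $p\in\R^D$ we write $\bar p=(p,1)$. We call $f:\R\to[0,\infty)$ \emph{hinge-like} if $|f(z)-z_+|$ is bounded. This includes all nice hinge functions of \cite{MMR21}. We write $R_y$ for $L_y$ when $f$ is the ReLU, and $h(\beta)=\norm{X\beta}_1$. Given $(S,w)$, we set $\hat h(\beta)=\sum_{i\in S}w_i|\ip{x_i}{\beta}|$. The \emph{wedge function} of $v,g\in\R^d$ is
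\[
W_{v,g}(x)=\big(|\ip xg|-|\ip xv|\big)_+=\tfrac12\big(|\ip x{v+g}|+|\ip x{v-g}|-2|\ip xv|\big).
\]
In Sections \ref{sec:high} and \ref{sec:const}, constants may depend on $d$ and on a parameter $\eta>0$. In the appendix they are absolute.

\smallskip
\noindent\textbf{Basic geometric results.} We use three known theorems.

\begin{theorem}[$\ell_1$ Row Selection \cite{CP15,Mat96,LLW23}]\label{thm:l1}
For every $X\in\R^{n\times d}$ and $0<\delta\le1/2$, there is $(S,w)$ with $|\hat h-h|\le\delta h$ and $|S|=O(d\delta^{-2}\log(d/\delta))$. For fixed $d$, one can also take $|S|=\tilde O(\delta^{-2+6/(d+2)})$.
\end{theorem}

\begin{theorem}[Minimal Distance Problem {\cite[Thm. 1.1]{CPZ25}}]\label{thm:cpz}
Let $p_1,\ldots,p_N\in[-1,1]^2$, and let $\ell_i$ be a line through $p_i$. If $\mathrm{dist}(p_j,\ell_i)\ge\delta$ for all $i\ne j$, where $\delta\le1$, then $N\le C_\eta\delta^{-3/2-\eta}$ for every $\eta>0$.
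\end{theorem}

\begin{theorem}[Dual Sudakov Inequality \cite{PT86}]\label{thm:sudakov}
For any norm $\norm\cdot$ on $\R^d$, the Euclidean unit ball can be covered by $\exp(C(\E\norm G)^2/t^2)$ balls of $\norm\cdot$-radius $t$, where $G$ is a standard Gaussian vector.
\end{theorem}

\section{Warm Up: What Relabeling Can Repair}\label{sec:warm}

We begin with a necessary condition, from which both lower bounds will follow.

\begin{lemma}[Wedge Test]\label{lem:test}
Let $f$ be hinge-like, let $p_1,\ldots,p_N\in\R^D$, and let $X$ consist of $M=\lfloor\mu\rfloor+1$ copies of each $\bar p_j$. For every $v\in\R^d$ there is a labeling $y$ with $\mu_y(X)\le\mu$ and the following property. Suppose that real numbers $a_j^\pm$ satisfy
\[
\Big|\sum_j\big(a_j^+f(\ip{\bar p_j}\beta)+a_j^-f(-\ip{\bar p_j}\beta)\big)-L_y(\beta)\Big|\le\epsilon L_y(\beta)\qquad\text{for all }\beta.
\]
Then, with $c_j=(a_j^++a_j^-)/M-1$, every $g\in\R^d$ satisfies
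\begin{equation}\label{eq:test}
\Big|\sum_jc_jW_{v,g}(\bar p_j)\Big|\le\epsilon\Big(\sum_jW_{v,g}(\bar p_j)+\frac4\mu\sum_j|\ip{\bar p_j}v|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Give one copy of $\bar p_j$ the label $\mathrm{sign}\ip{\bar p_j}v$, with $\mathrm{sign}(0)=1$, and give the other $M-1$ copies the opposite label. For any $\beta$, the positive and negative parts contributed by these copies are within a factor $M-1$ of each other. Hence $\mu_y(X)\le\mu$. Also $R_y(v)=\sum_j|\ip{\bar p_j}v|$.

Replace $\beta$ by $s\beta$ in the hypothesis, divide by $s$, and let $s\to\infty$. This shows that the hypothesis also holds for the ReLU. Now take the second difference over $v+g$, $v$, $v-g$. For both $\beta\mapsto\ip x\beta_+$ and $\beta\mapsto(-\ip x\beta)_+$ it equals $W_{v,g}(x)$. Therefore
\[
M\Big|\sum_jc_jW_{v,g}(\bar p_j)\Big|\le\epsilon\big(R_y(v+g)+R_y(v-g)+2R_y(v)\big)=\epsilon\Big(M\sum_jW_{v,g}(\bar p_j)+4R_y(v)\Big).
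\]
Dividing by $M\ge\mu$ gives \eqref{eq:test}.
\end{proof}

For the converse we use the slack in the triangle inequality. For a tuple $A=(\alpha_1,\ldots,\alpha_{d+1})$ of vectors in $\R^d$, let
\begin{equation}\label{eq:J}
J_A(x)=\sum_l|\ip x{\alpha_l}|-\Big|\sum_l\ip x{\alpha_l}\Big|=2\min\Big(\sum_l\ip x{\alpha_l}_+,\ \sum_l(-\ip x{\alpha_l})_+\Big).
\end{equation}
Set $J_A=\sum_{i=1}^nJ_A(x_i)$ and $\hat J_A=\sum_{i\in S}w_iJ_A(x_i)$. For a function $F$ on $\R^d$, write $F(A)=\sum_lF(\alpha_l)$.

\begin{lemma}[Sufficient Conditions]\label{lem:suff}
The pair $(S,w)$ is a $(\mu,\epsilon)$-label-independent coreset for the ReLU and the logistic loss if $|\hat h-h|\le\epsilon h/\mu$. The same conclusion holds if
\begin{equation}\label{eq:suff}
|\hat J_A-J_A|\le\frac\epsilon2\Big(J_A+\frac{h(A)}\mu\Big)\qquad\text{for all }A.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$ with $\mu_y(X)\le\mu$. Let $b=X^Ty$, $E=\hat h-h$ and $F=2R_y=h+\ip b\cdot$. Then $h\le(1+\mu)R_y\le\mu F$. We first find $u\in\R^d$ with
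\begin{equation}\label{eq:u}
|E(\beta)+\ip u\beta|\le\epsilon F(\beta)\qquad\text{for all }\beta.
\end{equation}
Under the first hypothesis, $u=0$ works. So assume \eqref{eq:suff}. Condition \eqref{eq:u} consists of the linear constraints
\[
\ip u\alpha\le\epsilon F(\alpha)-E(\alpha),\qquad-\ip u\beta\le\epsilon F(\beta)+E(\beta)\qquad(\alpha,\beta\in\R^d).
\]
Those given by the standard basis vectors confine $u$ to a compact set. If the system is infeasible, then by compactness and Helly's theorem some $d+1$ constraints are infeasible. Apply Farkas' lemma, absorb the multipliers using positive homogeneity, and pad with zero vectors. We obtain tuples $A,B$ with the same sum $\theta$ and
\[
E(A)-E(B)>\epsilon(F(A)+F(B)).
\]
The left side equals $(\hat J_A-J_A)-(\hat J_B-J_B)$. Since $F-h$ is linear, $J_A=F(A)-F(\theta)\le F(A)$. Also $h(A)/\mu\le F(A)$. So \eqref{eq:suff} gives $|\hat J_A-J_A|\le\epsilon F(A)$, and likewise for $B$. This is a contradiction, so $u$ exists.

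By \eqref{eq:u}, the function $\hat h+\ip{b+u}\cdot$ is within $1\pm\epsilon$ of $2R_y$. In particular it is nonnegative, so $|\ip{b+u}\beta|\le\hat h(\beta)$ for all $\beta$. Now $\hat h$ is the support function of $\{\sum_{i\in S}w_it_ix_i:t\in[-1,1]^S\}$. Hence $b+u=\sum_iw_it_ix_i$ for some such $t$. With $q_i=(1+t_i)/2$, the ReLU loss of the coreset is $\frac12(\hat h+\ip{b+u}\cdot)$, as required.

Finally, let $\xi$ have the standard logistic distribution. Then $\ln(1+e^{\pm z})=\E(\pm(z+\xi))_+$. Because the last column of $X$ is all ones, the logistic loss at $\beta$ is the average of the ReLU loss at $\beta+\xi e_d$. This holds for both the data and the coreset, so the same $q$ works.
\end{proof}

If $t$ is chosen to be a vertex of its feasible polytope, all but $d$ of the new labels are integral. The relabeled coreset is then an ordinary weighted data set with at most $|S|+d$ examples.

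\section{Lower Bounds at High Accuracy}\label{sec:high}

\begin{theorem}[High Accuracy -- Lower Bound]\label{thm:high}
Fix $d\ge3$. There are $c,\epsilon_0>0$ such that, for every hinge-like $f$, every $\mu\ge1$ and every $\epsilon\le\epsilon_0$,
\[
m_f(d,\mu,\epsilon)\ge c\cdot\begin{cases}(\mu/\epsilon)^{2-6/(d+2)}&\text{if }\epsilon\le\mu^{-(d-2)/4},\\ \sqrt\mu/\epsilon^2&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{corollary}[High Accuracy -- Optimal Size]\label{cor:high}
Fix $d\ge3$, and let $f$ be the logistic loss or the ReLU. If $\epsilon\le\min(\epsilon_0,\mu^{-(d-2)/4})$, then $m_f(d,\mu,\epsilon)=\tilde\Theta((\mu/\epsilon)^{2-6/(d+2)})$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:high}]
The lower bound is Theorem \ref{thm:high}. For the upper bound, apply Theorem \ref{thm:l1} with $\delta=\epsilon/\mu$, followed by Lemma \ref{lem:suff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
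Let $1\le k\le K$ be integers. Form $X$ as in Lemma \ref{lem:test} from the $N=k^{D-1}K$ grid points $p=(p',p_D)\in[k]^{D-1}\times[K]$. Suppose that $X$ has a label-independent coreset with at most $N/2$ rows.

In the notation of Lemma \ref{lem:test}, $a_p^++a_p^-$ is the total weight on the copies of $\bar p$. So \emph{the numbers $c_p$ do not depend on the labeling}, and \eqref{eq:test} holds for all $v$ and $g$ with the same $c_p$. At least half of the $c_p$ equal $-1$, so $\sum_pc_p^2\ge N/2$.

For $\theta\in[-1,1]^{D-1}$ and $s\in\R$, take $v=(\theta,1,-s)$ and $g=e_d/3$. With $\psi(t)=(1/3-|t|)_+$, the sum on the left of \eqref{eq:test} is
\[
\Delta(\theta,s)=\sum_pc_p\,\psi(\ip\theta{p'}+p_D-s).
\]
It vanishes unless $|s|\le dK$, in which case $|\ip{\bar p}v|\le2dK$ for all $p$. For each $p'$, at most one value of $p_D$ makes $\psi$ nonzero. Hence \eqref{eq:test} gives
\begin{equation}\label{eq:sup}
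|\Delta(\theta,s)|\le C\epsilon k^{D-1}(1+K^2/\mu).
\end{equation}

Next we bound $\Delta$ from below. Let $\hat c(\xi)=\sum_pc_pe^{-\mathrm i\ip\xi p}$. The Fourier transform of $\psi$ is $\hat\psi(\lambda)=4\sin^2(\lambda/6)/\lambda^2$, which is bounded away from zero on $[\pi,3\pi]$. Apply Plancherel's theorem in $s$, keep only $\lambda\in[\pi,3\pi]$, and substitute $\xi=(\lambda\theta,\lambda)$. The range of $\xi$ contains the period cell $Q=[-\pi,\pi]^{D-1}\times[\pi,3\pi]$. Thus
\[
\iint\Delta^2\,ds\,d\theta=\frac1{2\pi}\iint\hat\psi(\lambda)^2|\hat c(\lambda\theta,\lambda)|^2\,d\lambda\,d\theta\ge c'\int_Q|\hat c(\xi)|^2\,d\xi=c'(2\pi)^D\sum_pc_p^2=\Omega(N).
\]
The support of $\Delta$ has measure $O(K)$, so $\sup|\Delta|=\Omega(k^{(D-1)/2})$. Comparing with \eqref{eq:sup},
\begin{equation}\label{eq:contra}
1\le C_0\,\epsilon\,k^{(D-1)/2}(1+K^2/\mu).
\end{equation}

It remains to choose $k$ and $K$ so that \eqref{eq:contra} fails. Fix $\kappa\in(0,1)$ with $2C_0\sqrt\kappa<1$.

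\smallskip
\noindent\textbf{Small $\epsilon$.} If $\epsilon\le\mu^{-(D-1)/4}$, take $k=K=\lfloor\kappa(\mu/\epsilon)^{2/(D+3)}\rfloor$. Since $D\ge2$,
\[
\epsilon k^{(D-1)/2}\le\sqrt\kappa\,(\epsilon^4\mu^{D-1})^{1/(D+3)}\le\sqrt\kappa\qquad\text{and}\qquad\epsilon k^{(D+3)/2}/\mu\le\sqrt\kappa.
\]

\noindent\textbf{Larger $\epsilon$.} Otherwise take $k=\lfloor\kappa\epsilon^{-2/(D-1)}\rfloor$ and $K=\lfloor\sqrt\mu\rfloor\ge k$. Then $\epsilon k^{(D-1)/2}\le\sqrt\kappa$ and $K^2/\mu\le1$.

\smallskip
In both cases $k\ge1$ if $\epsilon_0$ is small, and \eqref{eq:contra} fails. So every label-independent coreset has more than $k^{D-1}K/2$ rows. As $2D/(D+3)=2-6/(d+2)$, this is the stated bound.
\end{proof}

\section{Extension to Constant Accuracy}\label{sec:const}

For constant $\epsilon$ the grid gives only $\sqrt\mu$. We now give a stronger bound, which also survives reweighting.

\begin{theorem}[Constant Accuracy -- Lower Bound]\label{thm:const}
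Fix $d\ge3$ and $\eta>0$. For all $\mu$ and $\epsilon$ there is a matrix $X$ with $d$ columns and the following property. Let $f$ be hinge-like, and let $S$ be a random set of rows whose distribution does not depend on $y$. Suppose that for each $y$ with $\mu_y(X)\le\mu$, with probability at least $1/2$, some real linear combination of the functions $f(\pm\ip{x_i}\cdot)$, $i\in S$, is everywhere within $1\pm\epsilon$ of $L_y$. Then
\[
\E|S|=\Omega\big((\mu/\epsilon)^{d/(d+2)-\eta}\big).
\]
In particular, the same lower bound holds for $m_f(d,\mu,\epsilon)$.
\end{theorem}

The instance is the following point set. For $D=2$ it is due to Pohoata \cite{Poh26}, whose proof we follow.

\begin{lemma}[Points with Private Slabs]\label{lem:field}
For all sufficiently large $T$, there are $N\ge T^{d/2-\eta}$ points $p_j\in\R^D$ and vectors $v_j\in\R^d$ such that $\ip{\bar p_j}{v_j}=0$, and $1\le|\ip{\bar p_l}{v_j}|\le T$ whenever $l\ne j$.
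\end{lemma}

\begin{proof}
Fix a totally real number field in $\R$ of degree $r>\max(1,1/\eta)$, such as $\mathbb Q(\cos(2\pi/\ell))$ for a large prime $\ell$. Define the size of an element as the largest absolute value of its conjugates. Choose $B$ so that $T=(4DB^2)^r$.

Index the points by pairs $(s,a)$. Here $s$ is a vector of $D-1$ algebraic integers of the field, each of size at most $B$, and $a$ is an algebraic integer of trace zero and size at most $B^2$. The algebraic integers form a lattice of rank $r$, and those of trace zero form a sublattice of rank $r-1$. So the number of pairs is $\Omega(B^{r(D-1)+2(r-1)})=\Omega(T^{d/2-1/r})$.

Assign to $(s,a)$ the point $(s,\ip ss+a)$ and the affine function $(s',z')\mapsto z'-2\ip s{s'}+\ip ss-a$. The value of this function at the point assigned to $(s',a')$ is
\[
\chi=\ip{s'-s}{s'-s}+a'-a.
\]
The trace of $\chi$ is the sum of the squares of all conjugates of the coordinates of $s'-s$. These conjugates are real, so $\chi=0$ if and only if $(s',a')=(s,a)$. Moreover $\chi$ is an algebraic integer of size at most $4DB^2$. If it is nonzero, the product of its conjugates is a nonzero integer, so $|\chi|\ge(4DB^2)^{-(r-1)}$. Multiplying the affine functions by $(4DB^2)^{r-1}$ gives the vectors $v_j$.
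\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
An empty set cannot succeed, so we may assume that $\mu/\epsilon$ is large. Let $T=(\mu/(32\epsilon))^{2/(d+2)}$, and keep $N=\lceil T^{d/2-\eta}\rceil$ of the points from Lemma \ref{lem:field}. Then $NT\le\mu/(16\epsilon)$. Form $X$ as in Lemma \ref{lem:test}.

Fix $j$, and use the labeling of Lemma \ref{lem:test} for $v=v_j$. With $g=e_d$, the wedge function equals $1$ at $\bar p_j$ and $0$ at all the other points. If $S$ succeeds for this labeling but contains no copy of $\bar p_j$, then $c_j=-1$, and \eqref{eq:test} gives
\[
1\le\epsilon(1+4NT/\mu)\le3/4.
\]
So $S$ contains a copy of $\bar p_j$ with probability at least $1/2$. Summing over $j$ gives $\E|S|\ge N/2$.
\end{proof}

\subsection{A Matching Upper Bound in the Plane}

\begin{theorem}[Constant Accuracy -- Upper Bounds]\label{thm:upper}
Fix $d\ge3$ and $\eta>0$, and let $f$ be the logistic loss or the ReLU. Then
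\[
m_f(d,\mu,\epsilon)=O\big(\mu^{\frac{2d-3}{2d-1}+\eta}\,\epsilon^{-2}\log(1/\epsilon)\big).
\]
If instead $y$ is known and $\mu_y(X)\le\mu$, then $\tilde O(\mu^{(d-2)/d}/\epsilon^2)$ weighted rows with their true labels approximate $L_y$ everywhere to within $1\pm\epsilon$.
\end{theorem}

For $d=3$, the exponents in Theorems \ref{thm:const} and \ref{thm:upper} coincide.

\begin{corollary}[Two Features -- Optimal Size]\label{cor:plane}
For the logistic loss or the ReLU, and fixed $\epsilon$, we have $m_f(3,\mu,\epsilon)=\mu^{3/5\pm o(1)}$ as $\mu\to\infty$.
\end{corollary}

Let $\mathcal F$ be a family of nonnegative functions on the boundary of $[-1,1]^d$. Call points $u_1,\ldots,u_N$ on this boundary \emph{$t$-isolated} if there are $\phi_1,\ldots,\phi_N\in\mathcal F$ with
\[
\phi_i(u_i)\ge t\qquad\text{and}\qquad\phi_i(u_j)\le\phi_i(u_i)/4\quad\text{for }j\ne i.
\]
We use two families, both bounded by $\sqrt d$:
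\[
\mathcal W=\{W_{v,g}:\norm v_2,\norm g_2\le1\},\qquad\mathcal H=\{\ip\cdot\beta_+:\norm\beta_2\le1\}.
\]

\begin{lemma}[Isolated Sets]\label{lem:iso}
A $t$-isolated set has $O(t^{-\gamma})$ points, where $\gamma=d-3/2+\eta$ for $\mathcal W$ and $\gamma=(d-2)/2$ for $\mathcal H$.
\end{lemma}

\begin{proof}
We may assume that $t\le1$ and that all points lie on one facet. We view them as points $p_i\in[-1,1]^D$. The linear forms then become affine functions whose gradients have norm at most $1$.

\smallskip
\noindent\textbf{Wedges.} Round the last $D-2$ coordinates to a grid, moving each point by at most $t/20$. This splits the points among $O(t^{-(D-2)})$ planes. Wedge functions are $2$-Lipschitz, so within each plane
\[
t_i:=\phi_i(p_i)\ge t/2\qquad\text{and}\qquad\phi_i(p_j)\le t_i/2\quad\text{for }j\ne i.
\]
It suffices to show that each plane contains $O(t^{-3/2-\eta})$ points.

We first center each wedge at its point. Write $\phi_i=(|g|-|v|)_+$, and put $a=g+v$ and $b=g-v$. Then $\phi_i=\min(|a|,|b|)$ where $ab>0$, and $\phi_i=0$ elsewhere. After a common change of sign, $a(p_i),b(p_i)>0$. Scale down the larger of the two until both equal $t_i$ at $p_i$. This does not increase $\phi_i$ anywhere. The new $v$ and $g$ are convex combinations of the old $\pm v$ and $\pm g$, so their gradients still have norm at most $1$. Now $v(p_i)=0$ and $g(p_i)=t_i$.

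Let $\ell_i$ be a line through $p_i$ on which $v$ vanishes. Let $r_i\in[t_i,\infty]$ be the distance along $\ell_i$ from $p_i$ to the zero of $g$. Suppose that some $p_j$, $j\ne i$, lies within $t/40\le t_i/20$ of $\ell_i$, and let $p'$ be its projection onto $\ell_i$. Then $|g(p')|=\phi_i(p')\le0.6\,t_i$. So $r_i$ is finite, $\norm{p'-p_i}_2\in[0.4r_i,1.6r_i]$, and
\begin{equation}\label{eq:annulus}
r_i/3\le\norm{p_j-p_i}_2\le2r_i.
\end{equation}
Thus other points can come close to $\ell_i$ at only one distance scale. We remove that scale by coloring.

The points with $r_i>9$ form one class, in which \eqref{eq:annulus} is impossible. Split the rest into $O(\log(2/t))$ groups according to the dyadic range $r\le r_i<2r$. In each group, tile the plane by squares of side $r/5$, and color the squares by their two indices modulo $22$. Two points of the same color are at distance less than $r/3$ or more than $4r$, so \eqref{eq:annulus} is again impossible. We have found $O(\log(2/t))$ classes, within each of which $\mathrm{dist}(p_j,\ell_i)\ge t/40$ for all $j\ne i$. Theorem \ref{thm:cpz}, applied with $\eta/2$, gives the claim.

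\smallskip
\noindent\textbf{Halfspaces.} Here we use the classical argument of \cite{BI75}. Assume $N\ge2$, and let $b_i$ be the gradient of the affine function defining $\phi_i$, normalized to unit length. Then $\ip{b_i}{p_i-p_j}\ge3t/4$ for $j\ne i$. Hence $\ip{b_i-b_j}{p_i-p_j}\ge3t/2$, and the points $p_i+b_i$ are $\sqrt{3t}$-separated. They lie on the boundary of the convex body obtained by adding the unit ball to $\mathrm{conv}\{p_j\}$. The $\sqrt t$-neighborhood of that boundary has volume $O(\sqrt t)$. Comparing volumes gives $N=O(t^{-(D-1)/2})$.
\end{proof}

\begin{lemma}[Total Sensitivity]\label{lem:sens}
Let $\mathcal F$ be $\mathcal W$ or $\mathcal H$, with $\gamma$ as in Lemma \ref{lem:iso}. Let $u_1,\ldots,u_n$ lie on the boundary of $[-1,1]^d$, with weights $\omega_i>0$ of total $O(1)$. Define
\[
\rho_i=\sup_{\phi\in\mathcal F}\frac{\phi(u_i)}{\sum_j\omega_j\phi(u_j)+1/\mu}.
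\]
Then $\sum_i\omega_i\rho_i=O(\mu^{\gamma/(\gamma+1)}\log(2\mu))$.
\end{lemma}

\begin{proof}
Indices with $\rho_i\le1$ contribute $O(1)$, and always $\rho_i\le\sqrt d\,\mu$. So it suffices to show that, for $\rho\ge1$, the set $I=\{i:\rho<\rho_i\le2\rho\}$ satisfies $\rho\cdot\omega(I)=O(\mu^{\gamma/(\gamma+1)})$.

For each $i\in I$, choose $\phi_i$ for which the ratio exceeds $\rho$. Then $\phi_i(u_i)\ge\rho/\mu$. Draw an arc $i\to j$ if $\phi_i(u_j)>\phi_i(u_i)/4$. Every vertex has a loop, and by Markov's inequality its out-neighbors have total weight at most $4/\rho$. In any induced subgraph, the weighted averages of in-neighborhood weight and out-neighborhood weight are equal. So some vertex has in-neighbors of weight at most $4/\rho$ as well. Select it, delete all its neighbors, and repeat. This produces a $(\rho/\mu)$-isolated set of size at least $\rho\cdot\omega(I)/8$. By Lemma \ref{lem:iso} and the bound $\omega(I)=O(1)$,
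\[
\rho\cdot\omega(I)=O\big(\min\{(\mu/\rho)^\gamma,\rho\}\big)=O(\mu^{\gamma/(\gamma+1)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We establish \eqref{eq:suff}, which is invariant under linear changes of coordinates. All parameter vectors may be taken in the row space of $X$. By John's theorem, we may assume that $\norm\beta_2\le h(\beta)\le\sqrt d\norm\beta_2$ on this space. Summing over an orthonormal basis gives $\sum_i\norm{x_i}_2\le d^{3/2}$. Write $x_i=\omega_iu_i$ with $\omega_i=\norm{x_i}_\infty$, and define $\rho_i$ using $\mathcal W$. By Lemma \ref{lem:sens},
\[
\Sigma:=\sum_i\omega_i(\rho_i+1)=O(\mu^{\gamma/(\gamma+1)}\log(2\mu)).
\]

By homogeneity it suffices to consider tuples with $\sum_l\norm{\alpha_l}_2=1$, for which $h(A)\ge1$. Let $W^{l,l'}\in\mathcal W$ be the wedge function with $v=(\alpha_l+\alpha_{l'})/2$ and $g=(\alpha_l-\alpha_{l'})/2$. It equals $\min(|\ip x{\alpha_l}|,|\ip x{\alpha_{l'}}|)$ when the two inner products have opposite signs, and is zero otherwise. By \eqref{eq:J},
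\[
2\max_{l,l'}W^{l,l'}(x)\le J_A(x)\le2(d+1)\max_{l,l'}W^{l,l'}(x).
\]
Consequently $J_A(x_i)\le2(d+1)\,\omega_i\rho_i\,(J_A+1/\mu)$.

Draw $m$ rows independently with probabilities $\pi_i=\omega_i(\rho_i+1)/\Sigma$, and give each draw weight $1/(m\pi_i)$. Then $\hat J_A$ has mean $J_A$, and is a sum of independent nonnegative terms of size $O(\Sigma(J_A+1/\mu)/m)$. By Bernstein's inequality, for each fixed $A$,
\[
|\hat J_A-J_A|\le\tfrac\epsilon4(J_A+1/\mu)
\]
except with probability $2\exp(-\Omega(\epsilon^2m/\Sigma))$. For every outcome, both $J_A$ and $\hat J_A$ are $O(\Sigma)$-Lipschitz in $A$, because $\pi_i\ge\omega_i/\Sigma$. Take a union bound over a net of mesh $c\epsilon/(\mu\Sigma)$, which has $(\mu/\epsilon)^{O(1)}$ elements. This proves \eqref{eq:suff} with positive probability for some $m=O(\Sigma\epsilon^{-2}\log(\mu/\epsilon))$. As $\gamma/(\gamma+1)\le\frac{2d-3}{2d-1}+\eta/2$, Lemma \ref{lem:suff} gives the first claim.

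For known labels, repeat the argument with the rows $y_ix_i$, the family $\mathcal H$, and $R_y(\beta)$ for $\norm\beta_2=1$ in place of $J_A$. Since $1/\mu\le h(\beta)/\mu\le2R_y(\beta)$, the resulting error is $O(\epsilon)R_y(\beta)$. Now $\gamma/(\gamma+1)=(d-2)/d$. Rescale $\epsilon$, and pass to the logistic loss by averaging as in Lemma \ref{lem:suff}.
\end{proof}

\begin{thebibliography}{MSSW18}
\small
\bibitem[BDM13]{BDM13} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem[BI75]{BI75} E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.
\bibitem[BLM89]{BLM89} J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 1989.
\bibitem[Bor26]{Bor26} E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
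\bibitem[BYH20]{BYH20} O. Bohdal, Y. Yang, and T. Hospedales. Flexible dataset distillation: Learn labels instead of images. arXiv:2006.08572, 2020.
\bibitem[CMS95]{CMS95} B. Chazelle, J. Matou\v{s}ek, and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry}, 13, 1995.
\bibitem[CP15]{CP15} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.
\bibitem[CPZ25]{CPZ25} A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. \emph{Inventiones Mathematicae}, 2025. arXiv:2409.07658.
\bibitem[DDK24]{DDK24} G. Dexter, P. Drineas, and R. Khanna. The space complexity of approximating logistic loss. In \emph{NeurIPS}, 2024. arXiv:2412.02639.
\bibitem[LLW23]{LLW23} Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In \emph{SODA}, 2023. arXiv:2211.07132.
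\bibitem[LRS15]{LRS15} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[LS10]{LS10} M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem[Mat96]{Mat96} J. Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177, 1996.
\bibitem[MMR21]{MMR21} T. Mai, C. Musco, and A. B. Rao. Coresets for classification -- simplified and strengthened. In \emph{NeurIPS}, 2021. arXiv:2106.04254.
\bibitem[MO24]{MO24} A. Munteanu and S. Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. In \emph{ICML}, 2024. arXiv:2406.00328.
\bibitem[MSSW18]{MSSW18} A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. In \emph{NeurIPS}, 2018.
\bibitem[PNNC16]{PNNC16} G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In \emph{ICML}, 2016.
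\bibitem[Poh26]{Poh26} C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.
\bibitem[PT86]{PT86} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the AMS}, 97, 1986.
\bibitem[RR26]{RR26} V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
\bibitem[RV08]{RV08} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61, 2008.
\bibitem[WY23]{WY23} D. P. Woodruff and T. Yasuda. Online Lewis weight sampling. In \emph{SODA}, 2023. arXiv:2207.08268.
\end{thebibliography}

\appendix

\section{Lewis Weight Sampling for All Labelings}\label{app:lewis}

We now let $d$ be arbitrary, and show that the size $\tilde O(d\mu/\epsilon^2)$, known for one labeling \cite{MO24}, suffices for all labelings at once. After deleting redundant columns, assume that $X$ has rank $d$. Its $\ell_1$ Lewis weights \cite{CP15} are the numbers $\tau_i>0$ satisfying $\tau_i^2=x_i^TQ^{-1}x_i$, where $Q=\sum_jx_jx_j^T/\tau_j$. They sum to $d$.

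\begin{theorem}[Lewis Weights -- Label-Independent Coreset]\label{thm:lewis}
Draw $m$ rows independently with probabilities $\tau_i/d$, giving each draw weight $d/(m\tau_i)$. If $m\ge Cd\mu\epsilon^{-2}\ln^5(2nm)$, then \eqref{eq:suff} holds with probability at least $9/10$. Moreover, for the logistic loss and the ReLU,
\[
m_f(d,\mu,\epsilon)=O\big(d\mu\epsilon^{-2}\log^5(d\mu/\epsilon)\big).
\]
\end{theorem}

A net over the tuples $A$ would cost extra factors of $d$. Instead we use \eqref{eq:J}, which writes $J_A$ through two elements of a convex hull, and we cover the \emph{square roots} of those elements. Let $\zeta(\beta)=(\ip{x_i}\beta/\tau_i)_{i\le n}$, and define
\[
\mathcal B=\{\beta:h(\beta)\le1\},\qquad\mathcal C=\mathrm{conv}\{\zeta(\beta)_+:\beta\in\mathcal B\}.
\]
Operations on vectors are entrywise, and $\lambda=\log_2(2n)$.

\begin{lemma}[Covering the Square Roots]\label{lem:cover}
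We have $\mathcal C\subseteq[0,1]^n$. For $0<\delta\le1$, the set $\{\sqrt P:P\in\mathcal C\}$ can be covered by $\exp(C\lambda^2\delta^{-2}\ln(2\lambda/\delta))$ balls of $\ell_\infty$-radius $\delta$.
\end{lemma}

\begin{proof}
Use the Euclidean norm $\norm\beta_Q=(\beta^TQ\beta)^{1/2}$. Each coordinate of $\zeta$ is a functional of norm $1$, so
\[
\norm{\zeta(\beta)}_\infty^2\le\norm\beta_Q^2\le\norm{\zeta(\beta)}_\infty\,h(\beta).
\]
In particular $\norm{\zeta(\beta)}_\infty\le1$ on $\mathcal B$, which proves the first claim.

A subset of $\mathcal B$ with diameter at most $t$ in the norm $\norm{\zeta(\cdot)}_\infty$ has Euclidean diameter at most $\sqrt{2t}$. The Gaussian mean of this norm is $O(\sqrt\lambda)$. By Theorem \ref{thm:sudakov}, the subset splits into $\exp(C\lambda/t)$ pieces of diameter at most $t/2$. Iterating, as in \cite{BLM89}, we get nested partitions $\mathcal P_0=\{\mathcal B\},\mathcal P_1,\ldots$ whose cells have diameter at most $2^{1-j}$, with $\ln|\mathcal P_j|\le C\lambda2^j$.

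Let $F_j(\beta)$ be the entrywise infimum of $\zeta(\cdot)_+$ over the cell of $\mathcal P_j$ containing $\beta$. Then $F_0=0$ and $0\le\zeta(\beta)_+-F_j(\beta)\le2^{1-j}$. The increment $F_j(\beta)-F_{j-1}(\beta)$ has entries in $[0,2^{2-j}]$, and takes at most $|\mathcal P_j|$ values.

Write $P\in\mathcal C$ as $\E_{\beta\sim\nu}\zeta(\beta)_+$, and fix an integer $k\ge1$. For each $j=1,\ldots,k$, average the $j$th increment over $2^{k-j}$ fresh independent draws from $\nu$. Let $\tilde P$ be the sum of these $k$ averages. The number of possible values of $\tilde P$, over all $\nu$, is at most
\[
\prod_{j\le k}|\mathcal P_j|^{2^{k-j}}\le\exp(C\lambda k2^k).
\]
Each entry $\tilde P_i$ is a sum of independent terms in $[0,2^{2-k}]$, with mean in $[P_i-2^{1-k},P_i]$. Put $s=\lambda2^{-k}$. By Bernstein's inequality and a union bound, some outcome satisfies $|\tilde P_i-P_i|\le C(\sqrt{P_is}+s)$ for all $i$. Considering $P_i\ge s$ and $P_i<s$ separately gives $|\tilde P_i^{1/2}-P_i^{1/2}|\le C'\sqrt s$. Take the least $k$ for which $C'\sqrt s\le\delta$.
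\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lewis}]
Let $\Phi=\{\min(\sqrt P,\sqrt{P'}):P,P'\in\mathcal C\}$, $\Lambda=\ln(2nm)$ and $\eta=\epsilon/8$. Denote the draws by $i_1,\ldots,i_m$. By homogeneity, consider only tuples with $h(A)=1$. By \eqref{eq:J}, each such tuple has some $\phi\in\Phi$ with
\[
J_A=2d\E_{i\sim\tau/d}\phi_i^2,\qquad\hat J_A=\frac{2d}m\sum_{l=1}^m\phi_{i_l}^2.
\]
Introduce an independent copy of the sample, and swap corresponding draws according to independent uniform signs $\sigma_l$. For either choice of $\pm$, this gives
\begin{equation}\label{eq:sym}
\E\sup_A\big[\pm(\hat J_A-J_A)-\eta(\hat J_A+J_A)\big]\le\frac{4d}m\,\E\sup_{\phi\in\Phi}\sum_{l=1}^m(\sigma_l-\eta)\phi_{i_l}^2.
\end{equation}

Condition on the draws, and take inner products and $\ell_2$ norms over the $m$ sampled coordinates. Let $k=\lceil\log_2m\rceil$. Apply Lemma \ref{lem:cover} to both $P$ and $P'$ with $\delta=2^{-j-1}$. Take the minimum of the two centers, subtract $\delta$, and take the positive part. For $1\le j\le k$, this gives approximations $\phi^{(j)}$, drawn from a set of size $\exp(C\Lambda^34^j)$, with
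\[
0\le\phi^{(j)}\le\phi\le\phi^{(j)}+2^{-j}.
\]
Put $\phi^{(0)}=0$ and $\Delta_j=(\phi^{(j)})^2-(\phi^{(j-1)})^2$. Then $|\Delta_j|\le2^{2-j}\phi$ entrywise, and $\Delta_j$ ranges over a set $\mathcal D_j$ with $\ln|\mathcal D_j|\le C\Lambda^34^j$.

Let $s_j=\eta4^j/(16k)$, so that $\frac{s_j}2\norm{\Delta_j}_2^2\le\frac\eta{2k}\norm\phi_2^2$. The remainder satisfies
\[
0\le\phi^2-(\phi^{(k)})^2\le\frac{2\phi}m\le\frac\eta2\phi^2+\frac2{\eta m^2}.
\]
Therefore
\[
\sup_{\phi\in\Phi}\sum_l(\sigma_l-\eta)\phi_{i_l}^2\le\frac2{\eta m}+\sum_{j=1}^k\max_{\Delta\in\mathcal D_j}\Big(\ip\sigma\Delta-\frac{s_j}2\norm\Delta_2^2\Big).
\]
Since $\E_\sigma\exp(s\ip\sigma\Delta-s^2\norm\Delta_2^2/2)\le1$, Jensen's inequality bounds the expectation of the $j$th maximum by $\ln|\mathcal D_j|/s_j\le C\Lambda^3k/\eta$. So the right side of \eqref{eq:sym} is $O(d\Lambda^5/(\epsilon m))$.

The suprema on the left of \eqref{eq:sym} are nonnegative, as a tuple with one nonzero vector shows. By Markov's inequality, with probability at least $9/10$, every $A$ with $h(A)=1$ satisfies
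\[
|\hat J_A-J_A|\le\frac\epsilon8(\hat J_A+J_A)+O\Big(\frac{d\Lambda^5}{\epsilon m}\Big).
\]
For $m\ge Cd\mu\Lambda^5/\epsilon^2$, this implies \eqref{eq:suff}. Note that the argument did not use the intercept column.

To remove the dependence on $n$, first apply Theorem \ref{thm:l1} with $\delta=\epsilon/(16\mu)$, and fold the weights into the rows. This leaves $(d\mu/\epsilon)^{O(1)}$ rows. It changes each $J_A$ by at most $\epsilon h(A)/(8\mu)$, and at most doubles $h$. Now sample from the smaller matrix with $\epsilon/8$ in place of $\epsilon$. The total error is at most
\[
\frac\epsilon{16}\Big(J_A+\frac{3h(A)}\mu\Big)+\frac{\epsilon\,h(A)}{8\mu}.
\]
So \eqref{eq:suff} holds for $X$, and Lemma \ref{lem:suff} completes the proof.
\end{proof}

\end{document}
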